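\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Policy iteration uniformly in the horizon]{Policy iteration with artificial viscosity: an error recursion that is uniform in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study policy iteration (PI) for the centered finite difference schemes with artificial viscosity that Tang, Tran and Zhang analyzed for deterministic optimal control. Suppose that the data are bounded, the scheme is strictly monotone, and the minimizing drift is Lipschitz in the gradient variable. We prove that, from any initial policy, the sup-norm errors satisfy
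\[
E_{n+1}\le E_n-\theta\big(1-e^{-E_n/\theta}\big).
\]
Here $\theta$ is an explicit multiple of the mesh size that involves neither the horizon, nor the dimension, nor any regularity in the state variable. Hence $\lceil E_0/\theta\rceil$ steps bring the error below $\theta$, and it then decays doubly exponentially. For the semi-discrete scheme, we show that both phases have the optimal order among bounds that are uniform in the horizon. No such bound holds if the Lipschitz condition is weakened to a H\"older condition.
\end{abstract}

\maketitle

\section{Introduction}

The value function of an optimal control problem solves a nonlinear Hamilton--Jacobi--Bellman equation. Policy iteration (PI), due to Howard \cite{Ho}, replaces this equation by a sequence of linear ones: it computes the cost of a feedback control, and then updates the control by a pointwise minimization. The method is a form of Newton's method. This explains its local quadratic convergence for linear quadratic problems \cite{Kl} and for suitably regular Markov decision processes \cite{PB,SR}. For diffusions with controlled drift, a global exponential rate was obtained in \cite{KSS}. See \cite{Cen,MWZ} for entropy-regularized problems.

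For deterministic problems in continuous time, the iterates may be too rough for the update to make sense. Tang, Tran and Zhang \cite{TTZ} therefore run PI on a centered difference scheme with mesh size $h$ and artificial viscosity $Nh$. Their main result \cite[Theorem 3.1]{TTZ} states that, for Lipschitz data and a Lipschitz minimizer, the iterates $v_n$ approach the solution $v^h$ of the scheme at the rate
\begin{equation}\label{old}
\sup_{t\in[0,T]}\int_{B_R}|v_n-v^h|^2\,dx\le C\,2^{-n}\exp\big[Ce^{CT}/h\big]R^d .
\end{equation}
This guarantees accuracy $\eps$ after a number of steps of order $e^{CT}/h+\log(1/\eps)$. They interpret the growth of such constants in $T$ as a sign that the finite horizon matters.

Several later works refine \eqref{old}. Guo, Tran and Zhang \cite{GTZ} treat the space-time scheme, also for games and without regularity of the policies. They bound the squared sup-norm error by a multiple of $2^{-n}e^{CT/h}$. Kim, Kim, Cho and Kim \cite{KKCK} allow measurable policies and inexact steps in the semi-discrete scheme, and obtain sup-norm bounds with factorial weights on a finite horizon. Cho and Kim \cite{CK} prove a geometric rate for the discounted stationary scheme. For viscous Hamilton--Jacobi equations, convex or not, Gomes, Guo, Kim, Tran and Zhang \cite{GGKTZ} prove a global geometric rate and a local quadratic rate. The constants in both of these rates depend on $T$.

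We show that the horizon affects PI only through the initial error. Assume that the data are bounded, that the minimizing drift is $\Lambda$-Lipschitz in the gradient variable, and that $2N>F$, where $F$ bounds the components of the drift. Then the errors $E_n=\sup|v_n-v^h|$ satisfy
\begin{equation}\label{new}
E_{n+1}\le E_n-\theta\big(1-e^{-E_n/\theta}\big),\qquad
\theta=\frac{2Nh}{\Lambda}\Big(1-\frac{F^2}{4N^2}\Big)
\end{equation}
(Theorem \ref{main}). In other words, $E_n/\theta$ is dominated by Newton's iteration for the scalar equation $e^s=1$. Accuracy $\eps\le\theta/2$ is therefore reached once
\begin{equation}\label{count}
n\ge\lceil E_0/\theta\rceil+\log_2\log(2\theta/\eps).
\end{equation}
The initial error $E_0$ is at most linear in $T$, and a good initial policy shortens the first phase in proportion. For instance, that phase has length $O(1)$ if $E_0=O(h)$. It has length $O(1/h+T)$, rather than $O(T/h)$, if the costs are nonnegative and the initial policy has a suitable Lyapunov function (Remark \ref{warm}). The same recursion holds for the space-time scheme under the usual CFL condition (Theorem \ref{disc}), and for classical solutions of the viscous equation (Theorem \ref{pde}).

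For the semi-discrete scheme, both terms in \eqref{count} have the optimal order among bounds valid for all $T$ (Theorem \ref{sharp}). We do not claim optimality for a fixed $T$. If the minimizing drift is only H\"older continuous, we obtain a bound that depends on $T$, and we show that some such dependence is unavoidable (Theorem \ref{holder}). Our assumptions on the control problem are weaker than those of \cite{TTZ}, but we need the scheme to be strictly monotone, which their energy argument does not. At the borderline $2N=F$ we obtain a doubly exponential rate only with constants depending on $T$ (Remark \ref{border}).

We know of no earlier global estimate for these schemes with constants independent of the horizon. The key point is that the concavity gap of the Hamiltonian dominates the relative entropy between the jump rates of two minimizing controls. An exponential of the error is then a subsolution of the linear equation that governs the gain $v_n-v_{n+1}$. The tools are classical: the Markov chain form of a monotone scheme \cite{KD}, the logarithmic transformation \cite{FS}, and the Gibbs variational inequality. The comparison step is close in spirit to Khas'minskii's lemma \cite{Kh}. Smallness conditions that do not involve the horizon are also familiar from quadratic backward stochastic equations \cite{Te}.

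Section \ref{s2} introduces the schemes and three lemmas. Sections \ref{s3} and \ref{s4} treat the semi-discrete and the space-time scheme. Section \ref{s5} contains two extensions, and Section \ref{s6} lists the questions left open.

\section{Setup and preliminary results}\label{s2}

The problem is to minimize $\int_t^Tc(s,x(s),a(s))\,ds+q(x(T))$ subject to $\dot x=f(s,x,a)$ in $\R^d$, with controls in a compact set $A$. The Hamiltonian is
\[
H(t,x,p):=\min_{a\in A}\,[c(t,x,a)+p\cdot f(t,x,a)].
\]
We use two assumptions.
\begin{itemize}
\item[(H1)] The functions $c,f,q$ are bounded and Borel, and the minimum is attained at a point $\alpha(t,x,p)$, where $\alpha$ is a Borel map.
\item[(H2)] The drift $b(t,x,p):=f(t,x,\alpha(t,x,p))$ satisfies $|b(t,x,p)-b(t,x,p')|\le\Lambda|p-p'|$ for some $\Lambda>0$.
\end{itemize}
Assumptions (A1)--(A2) of \cite{TTZ} ask that $c,f,q$ be bounded and that $c,f,q,\alpha$ be Lipschitz in all variables. They imply (H1)--(H2).

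All suprema are pointwise, and we often omit $(t,x)$. Let $F:=\max_i\sup|f_i|$. Unless stated otherwise, $h>0$ and $N$ satisfy
\begin{equation}\label{strict}
2N>F,\qquad\text{and we set}\qquad \nu:=Nh\Big(1-\frac{F^2}{4N^2}\Big),\quad \theta:=\frac{2\nu}{\Lambda}.
\end{equation}

\subsection{Semi-discrete schemes}
Write
\begin{gather*}
\nabla^h_i\varphi(x)=\frac{\varphi(x+he_i)-\varphi(x-he_i)}{2h},\\
\Delta^h\varphi(x)=\sum_{i=1}^d\frac{\varphi(x+he_i)-2\varphi(x)+\varphi(x-he_i)}{h^2}.
\end{gather*}
For $\xi\in[-F,F]^d$ and $z\in\{\pm e_1,\dots,\pm e_d\}$, let $w_z(\xi):=(2N+\xi\cdot z)/(2h)>0$. Then
\[
\cL^\xi\varphi:=\xi\cdot\nabla^h\varphi+Nh\Delta^h\varphi=\sum_z w_z(\xi)\,[\varphi(x+hz)-\varphi(x)].
\]
The total rate $\Gamma:=\sum_zw_z(\xi)=2dN/h$ does not depend on $\xi$.

Starting from a Borel policy $\alpha_0:[0,T]\times\R^d\to A$, PI is defined by
\begin{equation}\label{PI}
\begin{gathered}
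-\partial_tv_n=c(t,x,\alpha_n)+\cL^{f(t,x,\alpha_n)}v_n,\qquad v_n(T,\cdot)=q,\\
\alpha_{n+1}=\alpha(t,x,\nabla^hv_n).
\end{gathered}
\end{equation}
Its target is the solution of
\begin{equation}\label{HJ}
-\partial_tv^h=H(t,x,\nabla^hv^h)+Nh\Delta^hv^h,\qquad v^h(T,\cdot)=q.
\end{equation}
Let $\cX$ be the class of bounded Borel functions on $[0,T]\times\R^d$ that are Lipschitz in $t$, uniformly in $x$. Equations and inequalities in $\cX$ are required for every $x$ and almost every $t$. The right-hand sides of the evolution equations above are globally Lipschitz in the sup norm. So Picard iteration gives unique solutions in $\cX$; see also \cite{KKCK}.

\begin{lemma}\label{comp}
Let $2N\ge F$ and $\xi:[0,T]\times\R^d\to[-F,F]^d$. If $u\in\cX$ satisfies $-\partial_tu-\cL^\xi u\ge0$ and $u(T,\cdot)\ge0$, then $u\ge0$. The same holds on each lattice $x_0+h\Z^d$.
\end{lemma}

\begin{proof}
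Let $\mu(t):=\sup_xu^-(t,x)$. Then $-\partial_tu+\Gamma u\ge-\Gamma\mu$, and integration gives $\mu(t)\le\Gamma\int_t^T\mu$. By Gronwall's inequality, $\mu=0$.
\end{proof}

Define the next drift and the residual of $v_n$ by
\[
b_n:=b(\nabla^hv_n)=f(\alpha_{n+1}),\qquad r_n:=c(\alpha_n)+f(\alpha_n)\cdot\nabla^hv_n-H(\nabla^hv_n)\ge0 .
\]
Since $H(\nabla^hv_n)=c(\alpha_{n+1})+b_n\cdot\nabla^hv_n$, \eqref{PI} gives
\begin{gather}
-\partial_tv_n=H(\nabla^hv_n)+Nh\Delta^hv_n+r_n,\label{res}\\
(-\partial_t-\cL^{b_n})(v_n-v_{n+1})=r_n.\label{gain}
\end{gather}
The definition of $H$ also gives $(-\partial_t-\cL^{f(\alpha_n)})(v_n-v^h)\ge0$. By Lemma \ref{comp}, $v^h\le v_{n+1}\le v_n$. We measure the error by
\[
E_n:=\sup_{[0,T]\times\R^d}(v_n-v^h).
\]
Both $v_0$ and $v^h$ lie between $\inf q+(T-t)\inf c$ and $\sup q+(T-t)\sup c$, again by Lemma \ref{comp}. Hence
\begin{equation}\label{E0}
E_0\le T\osc c+\osc q .
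\end{equation}

\subsection{Discrete space-time schemes}
Let $T/\tau$ be an integer, and assume the CFL condition
\begin{equation}\label{CFL}
2dN\tau\le h.
\end{equation}
For $t\in\{\tau,2\tau,\dots,T\}$ and $x\in h\Z^d$, the explicit versions of \eqref{PI} and \eqref{HJ} are
\begin{equation}\label{dPI}
\begin{aligned}
V_n(t-\tau,x)&=V_n+\tau\big[c(\alpha_n)+\cL^{f(\alpha_n)}V_n\big],\qquad \alpha_{n+1}=\alpha(\nabla^hV_n),\\
V(t-\tau,x)&=V+\tau\big[H(\nabla^hV)+Nh\Delta^hV\big].
\end{aligned}
\end{equation}
The right-hand sides are evaluated at $(t,x)$, and $V_n(T,\cdot)=V(T,\cdot)=q$.

\subsection{Two elementary estimates}
For fixed $(t,x)$, define the concavity gap and the relative entropy rate by
\begin{gather*}
D(p,p'):=H(p')+b(p')\cdot(p-p')-H(p),\\
\cK(\xi',\xi):=\sum_zw_z(\xi')\log\frac{w_z(\xi')}{w_z(\xi)}.
\end{gather*}
We have $D(p,p')=c(\alpha(p'))+f(\alpha(p'))\cdot p-H(p)\ge0$. Thus $b(p')$ is a supergradient of the concave function $H$ at $p'$, and
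\begin{equation}\label{Dint}
D(p,p')=\int_0^1\big[b(p')-b(p'+s(p-p'))\big]\cdot(p-p')\,ds.
\end{equation}
For $L>0$ and $\eta\ge0$, consider the condition
\begin{equation}\label{Leta}
D(p,p')\le\frac L2|p-p'|^2+\eta\qquad\text{for all }t,x,p,p'.
\end{equation}
By \eqref{Dint}, (H2) implies \eqref{Leta} with $L=\Lambda$ and $\eta=0$. The slack $\eta$ is borrowed from convex optimization \cite{DGN} and is needed only in Section \ref{s5}.

\begin{lemma}\label{ent}
Assume {\rm (H1)}, \eqref{strict} and \eqref{Leta}. Then
\[
\frac{2\nu}{L}\,\cK(b(p'),b(p))\le D(p,p')+\eta .
\]
\end{lemma}

\begin{proof}
Write $b=b(p)$ and $b'=b(p')$. We begin with the standard co-coercivity argument. For any $p''$,
\[
0\le D(p'',p')=D(p,p')+D(p'',p)+(b'-b)\cdot(p''-p).
\]
Taking $p''=p-(b'-b)/L$ and applying \eqref{Leta} to $D(p'',p)$ gives
\[
D(p,p')+\eta\ge\frac{|b'-b|^2}{2L}.
\]
Next, $\cK(b',b)=\sum_ik_i(b_i')$, where
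\[
k_i(s)=\frac1{2h}\sum_{\pm}(2N\pm s)\log\frac{2N\pm s}{2N\pm b_i}.
\]
We have $k_i(b_i)=k_i'(b_i)=0$, and for $|s|\le F$,
\[
k_i''(s)=\frac{2N}{h(4N^2-s^2)}\le\frac1{2\nu}.
\]
Hence $\cK(b',b)\le|b'-b|^2/(4\nu)$, and the claim follows.
\end{proof}

\begin{lemma}\label{scalar}
Let $\Phi(s):=s-1+e^{-s}$, and let $s_n\ge0$ satisfy $s_{n+1}\le\Phi(s_n)$. Then for all $n,k\ge0$,
\[
s_{n+1}\le\min\{s_n,s_n^2/2\},\qquad s_n\le\log(1+e^{s_0-n}),\qquad s_{\lceil s_0\rceil+k}\le2e^{-2^k}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $\Phi(s)\le\min\{s,s^2/2\}$ for $s\ge0$. By convexity, $e^{y-1}\le(1-y)/e+y$ on $[0,1]$. Taking $y=e^{-s}$ and multiplying by $e^s$ gives $e^{\Phi(s)}-1\le(e^s-1)/e$, which implies the second bound. In particular $s_{\lceil s_0\rceil}\le\log2\le2/e$. The third bound now follows from $s_{n+1}/2\le(s_n/2)^2$.
\end{proof}

\section{Analysis of semi-discrete schemes}\label{s3}

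\subsection{Convergence of PI}
The following is our main result.

\begin{theorem}\label{main}
Assume {\rm (H1)--(H2)} and \eqref{strict}. For every $T>0$, every Borel initial policy and every $n\ge0$,
\begin{equation}\label{rec}
E_{n+1}\le E_n-\theta\big(1-e^{-E_n/\theta}\big)\le\frac{E_n^2}{2\theta}.
\end{equation}
Consequently, with $n_0:=\lceil E_0/\theta\rceil$, we have for all $n,k\ge0$
\begin{equation}\label{rate}
E_n\le\theta\log\big(1+e^{E_0/\theta-n}\big),\qquad E_{n_0+k}\le2\theta\,e^{-2^k}.
\end{equation}
\end{theorem}

We prove the recursion for the excess of $v_n$ over an arbitrary supersolution.

\begin{proposition}\label{step}
Assume {\rm (H1)}, \eqref{strict} and \eqref{Leta}, and put $\vartheta:=2\nu/L$. Let $\psi\in\cX$ satisfy
\[
-\partial_t\psi\ge H(\nabla^h\psi)+Nh\Delta^h\psi+\eta,\qquad\psi(T,\cdot)\ge q.
\]
Then $M_n:=\sup(v_n-\psi)^+$ satisfies $M_{n+1}\le\vartheta\,\Phi(M_n/\vartheta)$.
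\end{proposition}

\begin{proof}
Let $u:=v_n-\psi$, $p:=\nabla^hv_n$, $p':=\nabla^h\psi$ and $b':=b(p')$. Recall that $b_n=b(p)$. Since $H(p)-H(p')=b'\cdot\nabla^hu-D(p,p')$, \eqref{res} and Lemma \ref{ent} yield
\begin{equation}\label{ueq}
-\partial_tu\le r_n+\cL^{b'}u-D(p,p')-\eta\le r_n+\cL^{b'}u-\vartheta\,\cK(b',b_n).
\end{equation}

We use the entropy term to replace the drift $b'$ by $b_n$. Set
\[
U:=e^{(u-M_n)/\vartheta},
\]
so that $U\in\cX$ and $0<U\le1$. At a fixed point $(t,x)$, write $w_z=w_z(b_n)$, $w_z'=w_z(b')$ and $s_z=[u(t,x+hz)-u(t,x)]/\vartheta$. The inequality $y\le e^y-1$ gives
\[
w_z'\Big(s_z-\log\frac{w_z'}{w_z}\Big)\le w_ze^{s_z}-w_z'.
\]
Summing over $z$ and using $\sum_zw_z'=\sum_zw_z$, we get
\[
\frac1\vartheta\cL^{b'}u-\cK(b',b_n)\le\sum_zw_z(e^{s_z}-1)=\frac{\cL^{b_n}U}{U}.
\]
Now multiply \eqref{ueq} by $U$. As $r_n\ge0$ and $U\le1$,
\[
(-\partial_t-\cL^{b_n})(\vartheta U)\le Ur_n\le r_n.
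\]
Moreover $U(T,\cdot)\le e^{-M_n/\vartheta}$, because $u(T,\cdot)\le0$. By \eqref{gain} and Lemma \ref{comp},
\begin{equation}\label{key}
v_n-v_{n+1}\ge\vartheta\big(U-e^{-M_n/\vartheta}\big).
\end{equation}
The function $s\mapsto s-\vartheta e^{(s-M_n)/\vartheta}$ is increasing on $(-\infty,M_n]$, and $u\le M_n$. Therefore
\begin{equation}\label{last}
v_{n+1}-\psi\le u-\vartheta e^{(u-M_n)/\vartheta}+\vartheta e^{-M_n/\vartheta}\le M_n-\vartheta+\vartheta e^{-M_n/\vartheta}.
\end{equation}
The right-hand side equals $\vartheta\Phi(M_n/\vartheta)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{step} with $L=\Lambda$, $\eta=0$ and $\psi=v^h$. Then apply Lemma \ref{scalar} with $s_n=E_n/\theta$.
\end{proof}

The policies converge at the same speed, with a prefactor independent of $h$ and $T$.

\begin{corollary}
In Theorem \ref{main}, suppose also that $\alpha$ is Lipschitz in $p$ with constant $L_\alpha$. Then for all $k\ge0$,
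\[
\sup\big|\alpha_{n_0+k+1}-\alpha(t,x,\nabla^hv^h)\big|\le\frac{2NL_\alpha\sqrt d}{\Lambda}\,e^{-2^k}.
\]
\end{corollary}

\begin{proof}
Since $0\le v_n-v^h\le E_n$, we have $|\nabla^h(v_n-v^h)|\le\sqrt d\,E_n/(2h)$. Use \eqref{rate} and $\theta\le2Nh/\Lambda$.
\end{proof}

\begin{remark}\label{warm}
By \eqref{E0}, one always has $n_0\le1+(T\osc c+\osc q)/\theta$. A stabilizing initial policy does much better on long horizons. Suppose that $c,q\ge0$. Let $W\in C^2(\R^d)$ be bounded, with bounded Hessian, and satisfy
\[
W\ge q,\qquad c(t,x,\alpha_0)+f(t,x,\alpha_0)\cdot\nabla W\le0.
\]
Taylor's formula gives $\cL^\xi W\le\xi\cdot\nabla W+dNh\|\nabla^2W\|_\infty$. By Lemma \ref{comp},
\[
0\le v^h\le v_0\le W+dNh\|\nabla^2W\|_\infty(T-t).
\]
Hence $n_0\le1+C(1/h+T)$, where $C$ depends only on $W,d,N,F$ and $\Lambda$.
\end{remark}

\begin{remark}\label{border}
If $2N=F$, Theorem \ref{main} does not apply. Standard arguments, in the manner of \cite{PB,KKCK}, still give bounds that depend on $T$ and $d$. Let $u_n=v_n-v^h$ and $\mu_n(t)=\sup_xu_n(t,x)$. From \eqref{res}, $D\ge0$ and \eqref{gain},
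\[
-\partial_tu_n\le r_n+\Gamma(\mu_n-u_n),\qquad-\partial_t(u_n-u_{n+1})\ge r_n-\Gamma(u_n-u_{n+1}).
\]
Subtracting gives $-\partial_tu_{n+1}\le\Gamma\mu_n$. Also $(-\partial_t-\cL^{b_n})u_{n+1}=D(\nabla^hv^h,\nabla^hv_n)$. Under (H1)--(H2) and $2N\ge F$, we thus have
\[
E_n\le\frac{(\Gamma T)^n}{n!}E_0,\qquad E_{n+1}\le\frac{\Lambda dT}{8h^2}E_n^2.
\]
The region of quadratic convergence obtained in this way has radius $8h^2/(\Lambda dT)$, compared with $2\theta$ in \eqref{rec}.
\end{remark}

\subsection{Optimality for long horizons}
We next show that both phases in \eqref{rate} occur, even under the assumptions of \cite{TTZ}.

\begin{theorem}\label{sharp}
Let $B>0$ and $G:=\min\{1/2,B/6\}$. There is a problem in dimension one with time-independent, bounded Lipschitz data, a unique Lipschitz minimizer, $\Lambda=1$ and $F\le3/2$, together with a Lipschitz initial policy, for which the following holds. Let $N\ge1$ and $h\in(0,1)$ satisfy $4Nh\le B$, and put $n_1:=\lfloor B/(4Nh)\rfloor-1$. Then $E_n$ is nondecreasing in $T$, and its limit $E_n^\infty$ as $T\to\infty$ satisfies, for all $n,k\ge0$,
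\[
E_0^\infty\le3B,\qquad E_n^\infty\ge B-4(n+1)Nh,\qquad E^\infty_{n_1+k}\ge16Nh\Big(\frac{G}{16N}\Big)^{2^k}.
\]
\end{theorem}

In this example $\frac78Nh\le\theta\le2Nh$. For $0<\eps\le Gh/2$, let $n(\eps)$ be the least $n$ such that $E_n\le\eps$ for all $T$. Theorems \ref{main} and \ref{sharp} give
\[
\frac{B}{4Nh}+\log_2\log\frac{4Nh}{\eps}-C\le n(\eps)\le\frac{4B}{Nh}+\log_2\log\frac{4Nh}{\eps}+2,
\]
where $C=2+\log_2\log(16N/G)$ is independent of $h$ and $\eps$.

In the example it is optimal to do nothing, while the initial policy pays to cross an interval against an adverse drift. We show that each step can remove this effort from only a bounded number of cells.

\begin{proof}
For use in Section \ref{s5}, Steps 1--3 allow any exponent $m\ge2$, any $0<G\le\min\{1/2,B/6\}$, and any $N\ge1$ and $h\in(0,1)$. Put $\kappa:=G^{m-1}$ and $\ell:=B/\kappa\ge6$. Take $A=[-1,1]$, $q=0$ and
\begin{equation}\label{ex}
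\begin{gathered}
c(a)=|a|^m/m,\qquad f(x,a)=g(x)+a,\\
g(x)=\min\{G,\operatorname{dist}(x,[0,\ell])-G\},\qquad\alpha_0=G-g.
\end{gathered}
\end{equation}
Then $v^h=0$, $F=1+G$, and $\alpha(p)=-\operatorname{sgn}(p)\min\{1,|p|^{1/(m-1)}\}$. On $[0,\ell]$ we have $g=-G$ and $\alpha_0=2G$. Outside $(-1,\ell+1)$ we have $g=G$ and $\alpha_0=0$.

Since the data and $\alpha_0$ do not depend on time, $v_n(t,x)=u_n(T-t,x)$ for a function $u_n$ on $[0,\infty)\times\R$ that is independent of $T$. So $E_n$ is nondecreasing in $T$, and $E_n^\infty=\sup u_n$.

On a lattice $x_j=x_0+jh$, consider a time-independent policy $(a_j)$ and put $f_j=g(x_j)+a_j$. In terms of the slopes $y_j:=(W_j-W_{j+1})/h$, the stationary equation $c(a_j)+\cL^{f_j}W=0$ reads
\begin{equation}\label{slope}
(N+f_j/2)\,y_j=(N-f_j/2)\,y_{j-1}+c(a_j).
\end{equation}

\smallskip
\emph{Step 1: the initial error.} For $a_j=\alpha_0(x_j)$ we have $f_j=G$. Solve \eqref{slope} with $y_j=0$ for $x_j\le-1$. The solution is nonnegative and decays geometrically as $j\to+\infty$. Summing \eqref{slope} gives
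\[
G\sum_jy_j=\sum_jc(a_j)\le\frac{\ell+3}{h}\cdot\frac{(2G)^m}{m}.
\]
Thus $\overline W_j:=h\sum_{i\ge j}y_i$ is a bounded nonnegative stationary solution, and $\overline W_j\to0$ as $j\to+\infty$. Lemma \ref{comp} gives $0\le u_n\le u_0\le\overline W$ on the lattice. As $x_0$ is arbitrary and $\ell+3\le3\ell/2$,
\begin{equation}\label{up}
E_0^\infty\le\frac{3\cdot2^{m-1}}{m}\,B.
\end{equation}
From now on $x_0=0$.

\smallskip
\emph{Step 2: the long-time limit.} We claim that, as $s=T-t\to\infty$, the $n$-th policy at $jh$ converges to some $a_j^n\in[0,1]$, with $a^n_j=0$ for $jh\le-1$. This is clear for $n=0$. Assume it for $n$, and put $f_j=g(jh)+a_j^n$. Let $\mathcal S$ be the set of solutions of
\[
\partial_sW=c(a_j^n)+\cL^{f_j}W\quad\text{on }\R\times\Z,\qquad0\le W\le\overline W.
\]

This set has at most one element. Indeed, let $Z$ be the difference of two elements. Let $X$ be the birth--death chain with the positive, bounded rates $(2N\pm f_i)/(2h)$ at site $i$, started at $j$. Its drift is the positive constant $G/h$ at all sites far enough to the left, so it reaches every $R>j$ almost surely. The process $\sigma\mapsto Z(s-\sigma,X_\sigma)$ is a bounded martingale. Optional stopping gives $|Z(s,j)|\le\overline W_R$, which tends to $0$ as $R\to\infty$.

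The time translates $u_n(s+\cdot,jh)$ are uniformly bounded and uniformly Lipschitz. So every sequence $s\to\infty$ has a subsequence along which they converge locally uniformly, for every $j$. Passing to the limit in the integrated equation shows that the limit belongs to $\mathcal S$. Thus $\mathcal S$ has exactly one element $W^n$. It is independent of time, because $\mathcal S$ is invariant under time shifts, and $u_n(s,jh)\to W_j^n$.

The slopes $y_j^n$ of $W^n$ satisfy \eqref{slope}. For $jh\le-1$ this says that $y^n_{j-1}=\frac{2N+G}{2N-G}\,y^n_j$, so boundedness forces $y_j^n=0$ there. Then \eqref{slope} gives $y_j^n\ge0$ for all $j$. By continuity of $\alpha$, the next policy converges to
\begin{equation}\label{next}
a_j^{n+1}=\min\Big\{1,\Big(\frac{y_j^n+y_{j-1}^n}{2}\Big)^{1/(m-1)}\Big\}.
\end{equation}
This proves the claim for $n+1$.

\smallskip
\emph{Step 3: the first phase.} Let $J:=\lfloor\ell/h\rfloor$ and $Q:=\lceil m(N+\frac12)/G\rceil\le2mN/G$. We show by induction that
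\begin{equation}\label{front}
\begin{aligned}
a_j^n&\ge G&&\text{for }nQ\le j\le J,\\
y_j^n&\ge\kappa&&\text{for }(n+1)Q-1\le j\le J.
\end{aligned}
\end{equation}
The first line holds for $n=0$. Suppose that it holds for $n$, and let $nQ\le j\le J$. Then $f_j=a_j^n-G\in[0,1]$. Since $c$ is convex and $c'(G)=\kappa$, we have $c(a_j^n)\ge G\kappa/m+\kappa f_j$. By \eqref{slope},
\[
(N+f_j/2)(\kappa-y_j^n)\le(N-f_j/2)(\kappa-y_{j-1}^n)-G\kappa/m.
\]
Hence $\kappa-y_j^n\le(\kappa-y_{j-1}^n)^+-\kappa/Q$. As $y^n_{nQ-1}\ge0$, the second line of \eqref{front} follows. By \eqref{next}, it implies the first line for $n+1$.

Since $0\le W^n\le E_n^\infty$ and $y^n\ge0$, we conclude that
\begin{equation}\label{low}
E_n^\infty\ge h\sum_{j=0}^Jy_j^n\ge\kappa\big(\ell-(n+1)Qh\big)\ge B-2m(n+1)G^{m-2}Nh.
\end{equation}
For $m=2$, \eqref{up} and \eqref{low} are the first two bounds of the theorem.

\smallskip
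\emph{Step 4: the second phase.} Let $m=2$ and $Y_n:=\sup_jy_j^n$, so that $E_n^\infty\ge hY_n$. We have $(n_1+1)Qh\le B/G=\ell$, so \eqref{front} gives $Y_{n_1}\ge G$. By \eqref{slope}, \eqref{next} and $N+f_j/2\le2N$,
\[
y_j^{n+1}\ge\frac{(a_j^{n+1})^2}{4N}\ge\frac{\min\{4,(y_j^n)^2\}}{16N}.
\]
Induction on $k$ now yields $Y_{n_1+k}\ge16N\,(G/(16N))^{2^k}$, which gives the third bound.
\end{proof}

\section{Analysis of discrete space-time schemes}\label{s4}

Discretizing time does not change the constant $\theta$. The result \cite[Theorem 4.1]{TTZ} restricts $\tau$ in terms of $\|\nabla^hV\|_\infty$, which may grow with $T$. Here the CFL condition suffices.

\begin{theorem}\label{disc}
Assume {\rm (H1)--(H2)}, \eqref{strict} and \eqref{CFL}, and let $V_n,V$ be given by \eqref{dPI}. Then $V_n\ge V$, and $E_n:=\sup(V_n-V)$ satisfies \eqref{rec} and \eqref{rate}.
\end{theorem}

\begin{proof}
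By \eqref{CFL}, $P^\xi:=I+\tau\cL^\xi$ is an averaging operator. It puts weight $\pi_z(\xi)=\tau w_z(\xi)$ at $x+hz$ for $z\ne0$, and weight $\pi_0=1-\tau\Gamma$ at $x$. The definition of $H$ gives $(V_n-V)(t-\tau)\ge P^{f(\alpha_n)}(V_n-V)(t)$. So $u:=V_n-V\ge0$, by backward induction.

Define $b_n$ and $r_n\ge0$ from $V_n$ as in Section \ref{s2}, and let $b':=b(\nabla^hV)$. The computations leading to \eqref{gain} and \eqref{ueq} now give
\begin{gather}
(V_n-V_{n+1})(t-\tau)=P^{b_n}(V_n-V_{n+1})(t)+\tau r_n,\label{dgain}\\
u(t-\tau)-\tau r_n\le P^{b'}u(t)-\tau\theta\,\cK(b',b_n),\label{dueq}
\end{gather}
with $b_n,b',r_n$ evaluated at time $t$. Since $\pi_0$ does not depend on the drift, the right-hand side of \eqref{dueq} equals
\[
\theta\sum_z\pi_z(b')\log\Big(\frac{\pi_z(b_n)}{\pi_z(b')}\,e^{u(t,x+hz)/\theta}\Big),
\]
where $z=0$ is included if $\pi_0>0$. By Jensen's inequality, this is at most $\theta\log P^{b_n}e^{u(t)/\theta}$. Hence $U:=e^{(u-E_n)/\theta}\le1$ satisfies $e^{-\tau r_n/\theta}U(t-\tau)\le P^{b_n}U(t)$. It follows that
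\[
U(t-\tau)-P^{b_n}U(t)\le U(t-\tau)\big(1-e^{-\tau r_n/\theta}\big)\le\tau r_n/\theta.
\]
Comparing with \eqref{dgain} by backward induction gives $V_n-V_{n+1}\ge\theta(U-e^{-E_n/\theta})$. We conclude as in \eqref{last}, and apply Lemma \ref{scalar}.
\end{proof}

\section{Generalizations}\label{s5}

\subsection{H\"older continuous minimizers}
Relaxing the Lipschitz condition on the minimizer is one of the problems raised in \cite{TTZ}. Bounds that depend on $T$ are known without it \cite{GTZ,KKCK}. In the H\"older case, our method still makes use of a small initial error, but uniformity in $T$ is lost.

\begin{theorem}\label{holder}
Let $\beta\in(0,1)$, and consider the scheme \eqref{PI} under the condition
\begin{equation}\label{hol}
|b(t,x,p)-b(t,x,p')|\le\Lambda|p-p'|^\beta .
\end{equation}
\begin{enumerate}
\item[(i)] Assume {\rm (H1)}, \eqref{strict} and \eqref{hol}. Then
\[
E_{n+1}\le\Lambda T\Big(\frac{E_n}{\sqrt{2\nu T}}\Big)^{1+\beta}.
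\]
Moreover, if $E_n\le R$ with $R>0$, then $E_{n+k}\le R/2$ for every integer
\[
k\ge2+\frac{\Lambda R}{2\nu}\Big(\frac{2\Lambda T}{R}\Big)^{\frac{1-\beta}{1+\beta}}.
\]
\item[(ii)] Let $B>0$, $N\ge1$, $h\in(0,1)$ and $n\ge0$ be arbitrary. There are a problem in dimension one with bounded Lipschitz data, satisfying $F\le3/2$ and \eqref{hol} with $\Lambda=2$, a Lipschitz initial policy, and a horizon $T$, such that $E_0\le2^{1+1/\beta}B$ and $E_n\ge B/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{Dint}, $D(p,p')\le\Lambda|p-p'|^{1+\beta}/(1+\beta)$. Young's inequality gives $y^{1+\beta}/(1+\beta)\le(y^2+1)/2$ for $y\ge0$. So for every $\sigma>0$, \eqref{Leta} holds with
\[
L=\Lambda\sigma^{\beta-1},\qquad\eta=\Lambda\sigma^{1+\beta}/2.
\]
Apply Proposition \ref{step} with $\psi=v^h+\eta(T-t)$, for which $M_n\le E_n\le M_n+\eta T$. We get
\[
E_{n+1}\le\eta T+\frac{LE_n^2}{4\nu}.
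\]
If $E_n>0$, the choice $\sigma=E_n/\sqrt{2\nu T}$ gives the first claim. If $E_n=0$, the claim is trivial.

For the second claim, choose $\sigma$ so that $\eta T=R/4$, and put $S:=R/\vartheta$. The condition on $k$ then reads $k\ge2+S$. By Lemma \ref{scalar}, $M_{n+\lceil S\rceil}/\vartheta\le\min\{S,1\}$, and each further step at least halves this quantity. Hence $M_{n+k}\le R/4$ and $E_{n+k}\le R/2$.

(ii) Use \eqref{ex} with $m=1+1/\beta>2$. Its minimizer is $\beta$-H\"older with constant at most $2$. By \eqref{up}, $E_0\le2^mB$ for all $T$. By \eqref{low}, $E_n^\infty>B/2$ if $G$ is small enough. Now take $T$ large.
\end{proof}

\subsection{The viscous equation}
The argument does not rely on the lattice. In the control case, it gives a version of the global and local rates of \cite[Theorems 3.1 and 3.2]{GGKTZ} in the sup norm, with constants independent of $T$.

\begin{theorem}\label{pde}
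Assume {\rm (H1)--(H2)}, and let $\nu>0$ be arbitrary. Replace $\nabla^h$ by $\nabla$ and $Nh\Delta^h$ by $\nu\Delta$ in \eqref{PI} and \eqref{HJ}. Suppose that the resulting problems have bounded classical solutions $v_n$ and $v$, continuous up to $t=T$. Then $v_n\ge v$, and $E_n:=\sup(v_n-v)$ satisfies \eqref{rec} and \eqref{rate} with $\theta=2\nu/\Lambda$.
\end{theorem}

\begin{proof}
The maximum principle for bounded classical solutions with bounded drift replaces Lemma \ref{comp}. It gives $u:=v_n-v\ge0$. The identities \eqref{res} and \eqref{gain} hold with $\cL^\xi=\xi\cdot\nabla+\nu\Delta$, and
\[
(-\partial_t-\cL^{b_n})u=r_n+D(\nabla v,\nabla v_n)\le r_n+\frac\Lambda2|\nabla u|^2.
\]
Since $\nu/\theta=\Lambda/2$, the function $U=e^{(u-E_n)/\theta}$ satisfies
\[
(-\partial_t-\cL^{b_n})(\theta U)=U\Big[(-\partial_t-\cL^{b_n})u-\frac\nu\theta|\nabla u|^2\Big]\le r_n.
\]
We conclude as in \eqref{key}--\eqref{last}, and apply Lemma \ref{scalar}.
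\end{proof}

\section{Conclusion}\label{s6}

For strictly monotone centered schemes with a Lipschitz minimizing drift, the error of PI obeys one scalar recursion, whatever the horizon and the dimension. For the semi-discrete scheme, the resulting count \eqref{count} has the optimal order among bounds that hold for all horizons.

Two questions are not settled here. First, Theorem \ref{sharp} sends $T\to\infty$ at fixed $h$, so it does not determine the exact order of the first phase as $h\to0$ with $T$ fixed. Second, we do not know whether, for Lipschitz data, a bound uniform in $T$ persists at the borderline $2N=F$.

\end{document}
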